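\documentclass[12pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\DeclareMathOperator{\Sdet}{Sdet}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Superbosonization, one row at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The superbosonization formula replaces an integral over $N\times p$
anticommuting and $N\times q$ commuting variables, $N\geqslant q$, by
an integral over supermatrices. We prove it by one induction on $N$,
which starts from the mean value property of holomorphic functions and
uses the binomial theorem and polar coordinates for a single vector.
The proof covers unitary symmetry and, for even $p$, orthogonal and
symplectic symmetry, and it yields the normalization constant without
any integral over eigenvalues. The integrand is assumed to be
integrable, continuous in the Bose-Bose block, and holomorphic in the
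Fermi-Fermi block on a neighbourhood of the closed unit ball.
\end{abstract}

\section{Introduction}
In this note I give a short proof of the superbosonization formula of
random matrix theory. The method owes its name to Efetov, Schwiete and
Takahashi \cite{Efetov}, and related ideas appear in
\cite{LSSS,HW,Fyodorov,Guhr}. The formula with its precise domain of
integration is due to Sommers \cite{Sommers} and to Littelmann, Sommers
and Zirnbauer \cite{LSZ}; for unitary symmetry it was found
independently by Basile and Akemann \cite{BA}. It applies when the
average over an invariant ensemble has left a function of the scalar
products $\Psi^\dagger\Psi$ of some commuting and anticommuting vectors
with $N$ components. These scalar products become the integration
variables, and $N$ becomes an exponent.

The proofs in \cite{Sommers,LSZ} first establish two separate theorems,
the Wishart formula for commuting vectors and its counterpart for
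anticommuting ones, and then join them by a change of variables. In
\cite{Sommers} the anticommuting case is reduced to a Pfaffian
differential operator acting on exponentials, and each of the two
theorems leaves a constant which is found from an eigenvalue integral
of Selberg type. Kieburg, Sommers and Guhr \cite{KSG} rederived the
formula and related it to the generalized Hubbard-Stratonovich
transformation. Alldridge and Shaikh treated the unitary case by Laplace
transforms of superdistributions and by highest weight modules
\cite{AS}.

Here neither of the two theorems is needed beforehand. I remove one row
of $\Psi$, which merely shifts $\Psi^\dagger\Psi$. If a commuting column
is left, the row becomes a row of the supermatrix. If none is left, the
row is integrated out by the binomial theorem. Each step produces one
explicit factor of the normalization constant, and at $N=0$ only the
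mean value property remains.

The single manipulations have precedents. Removing one commuting vector
at a time is a classical way to the Wishart distribution
\cite{Bartlett,Hsu}. The nilpotent shift of a unitary matrix is the last
step of the proof in \cite{Sommers}, and Bunder et al.\ \cite{BEKYZ}
combine it with the mean value property in the unitary case $p=q=N$.
Integrals like (\ref{binomial}) below are used by Caracciolo, Sokal and
Sportiello to prove Cayley identities \cite{CSS}. What is new, as far as
I know, is that these steps close into an induction which proves the
whole formula.

\section{Superbosonization formula}
I follow the notation of \cite{Sommers}. Let $\Psi=(\zeta,\Phi)$ consist
of an $N\times p$ matrix $\zeta$ of Grassmann generators and an
$N\times q$ matrix $\Phi$ of commuting variables, with
$N\geqslant q\geqslant0$, and consider
\begin{equation}
\label{integral}
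I=\int D\Phi\int D\zeta\;F(\Psi^\dagger\Psi)\,,\qquad
\Psi^\dagger\Psi=\begin{pmatrix}
\zeta^\dagger\zeta&\zeta^\dagger\Phi\\
\Phi^\dagger\zeta&\Phi^\dagger\Phi\end{pmatrix}.
\end{equation}
The superbosonization formula is
\begin{equation}
\label{formula}
I={\cal N}(N,q)\int DQ\;(\Sdet Q)^M\,F(Q)\,,
\end{equation}
where
\[
Q=\begin{pmatrix}A&\sigma^\dagger\\ \sigma&B\end{pmatrix},\qquad
\Sdet Q=\frac{\det B}{\det(A-\sigma^\dagger B^{-1}\sigma)}\,,\qquad
DQ=DB\,DA\,D\sigma\,.
\]
Here $B$ runs over the positive Hermitian $q\times q$ matrices with
entries of the same kind as those of $\Phi$, $\sigma$ is a $q\times p$
matrix of Grassmann generators, and $A$ runs over the set $\cal U$ of
unitary matrices in a complex vector space $V$ of $p\times p$ matrices.

The data for the three symmetry groups are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|ccc}
 & $O_N$ & $U_N$ & $USp_N$\\ \hline
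entries of $\Phi$ & real & complex & quaternion\\
required to be even & $p$ & -- & $N,\ p,\ q$\\
$X^\dagger$ & $X^T$ & adjoint & $X^D=ZX^TZ^T$\\
$V$ & $A^T=-A$ & all $A$ & $A^D=-A$\\
$M$ & $\frac12(N+p-q-1)$ & $N+p-q$ & $\frac12(N+p-q+1)$\\
$g,\ \alpha,\ \kappa$ & $1,\ \frac12,\ 2^{p/2}$ & $1,\ 1,\ 1$ & $2,\ 1,\ 1$
\end{tabular}
\end{center}
The matrix $Z$ is block diagonal with blocks
$\bigl(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\bigr)$, and
quaternions are written as complex $2\times2$ blocks. For $U_N$ the
entries of $\zeta^\dagger$ and $\sigma^\dagger$ are further independent
generators, which are counted and integrated together with those of
$\zeta$ and $\sigma$. The last line of the table defines three numbers
which allow the groups to be treated together. A \emph{row} or
\emph{column} will mean a row or column of $g\times g$ blocks. Then a
column of $\Phi$ has $2\alpha N$ real components, a row of $\Phi$ has
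$2\alpha q$, a row of $\zeta$ has $2\alpha p$ generators, and
\begin{equation}
\label{exponent}
gM=\alpha(N+p-q+g)-1\,.
\end{equation}

All measures are flat. $D\Phi$ and $DB$ are the products of the
differentials of the independent real components. $D\zeta$ and $D\sigma$
are products of Berezin measures $D\theta$, one for each row $\theta$.
Since $2\alpha p$ is even, the order of the rows is irrelevant. The sign
of $D\theta$ is chosen so that the usual Gaussian integral reads
\begin{equation}
\label{gauss}
\int D\theta\;{\rm e}^{-t}=\kappa\,(\det A)^{-\alpha}\,,\qquad
t=\theta A^{-1}\theta^\dagger\,.
\end{equation}
For $O_N$ the square root of $\det A$ always means the Pfaffian. For
$USp_N$ the matrix $A^{-1}Z$ is symmetric, so that $t$ is the scalar
$\theta_1A^{-1}Z\theta_2^T$ times the $2\times2$ unit matrix, where
$\theta_1,\theta_2$ are the two ordinary rows of $\theta$. Such
multiples of the unit block are identified with scalars.

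The manifold $\cal U$ is, up to a factor $Z$, that of a circular
ensemble \cite{Mehta}. It is compact, has no boundary, and $U_p$ acts on
it transitively by $A\mapsto U^TAU$, $AU$, $U^DAU$ respectively. $DA$ is
the wedge product of the differentials of the independent entries of $A$
(of the symmetric matrix $ZA$ for $USp_N$). Let $M_0$ be the value of
$M$ at $N=q$. With a suitable orientation and a constant phase absorbed
in $DA$,
\begin{equation}
\label{haar}
d\mu(A)=DA\,(\det A)^{-M_0}=|DA|
\end{equation}
is a positive invariant measure on $\cal U$. Indeed, the Jacobian of the
action on $V$ is a power of $\det U$, and scalar $U$ show that it is
cancelled by the determinant in (\ref{haar}), because $\dim V=pM_0$.
Also $DA$ does not vanish on $\cal U$, because the tangent space
$\{X\in V:X=-A\bar X^TA\}$ is a real form of $V$. For $USp_N$ the
exponents $M$ and $M_0$ are half-integers. An integral over $\cal U$
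then means one half of the integral over the double cover on which
$\sqrt{\det A}$ is single valued.

With $\omega(x)=\pi^x/\Gamma(x)$ the normalization constant is
\begin{equation}
\label{constant}
{\cal N}(N,q)=\frac1v\prod_{0<n\leqslant N-q}
\kappa\,\frac{\Gamma(\alpha(n+p))}{\Gamma(\alpha n)}
\prod_{N-q<n\leqslant N}\omega(\alpha n)\,,
\end{equation}
where $n$ runs over multiples of $g$ and $v=\int d\mu$ is the volume of
$\cal U$. The factor $1/v$ just normalizes $d\mu$; its value is given in
(\ref{volume}).

Finally, $F$ is a polynomial in the Grassmann entries of $Q$. Its
coefficients are assumed to be continuous functions of $(A,B)$,
holomorphic in $A$, for $B>0$ and for $A\in V$ of operator norm less
than some $R>1$. Nilpotent arguments are inserted by Taylor expansion.
The precise statement is then:

\medskip\noindent
\emph{Let $N\geqslant q$, with the parities of the table, and let $F$ be
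as above. If the $\Phi$-integral in (\ref{integral}) converges
absolutely, then so does the $B$-integral in (\ref{formula}), taken
after those over $A$ and $\sigma$, and (\ref{formula}) holds with the
constant (\ref{constant}).}

\section{Proof}
Suppose first that $F$ vanishes unless $B$ lies in some compact set of
positive matrices (no condition if $q=0$), so that integrations may be
interchanged freely. I keep $p$ fixed and use induction on $N$ in steps
of $g$, for all $q\leqslant N$ at once.

Both induction steps use the translation invariance of $DQ$. For $DB$
and $D\sigma$ this is standard. The block $A$ is shifted only by
nilpotent amounts $\theta^\dagger\theta$, which have the symmetry of
$V$, and for $f$ holomorphic near $\cal U$ (or its cover)
\begin{equation}
\label{shift}
\int DA\,f(A-\theta^\dagger\theta)=\int DA\,f(A)\,.
\end{equation}
The reason is that every term but the first in the finite Taylor series
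is a derivative. Multiplied by $DA$ it is an exact form, whose integral
vanishes by Stokes' theorem.

\medskip\noindent
\emph{No rows: $N=q=0$.} Here $I=F(0)$ and $M=M_0$. The measure $d\mu$
is invariant under $A\mapsto{\rm e}^{{\rm i}s}A$, so the mean value
property of the function $z\mapsto F(zA)$ gives
\[
\frac1v\int d\mu(A)\,F(A)
=\frac1v\int d\mu(A)\int_0^{2\pi}\frac{ds}{2\pi}\,
F({\rm e}^{{\rm i}s}A)=F(0)\,.
\]
This is (\ref{formula}) with ${\cal N}(0,0)=1/v$.

\medskip\noindent
\emph{No commuting column: $N>0$, $q=0$.} Split off the last row
$\theta$ of $\zeta$, so that
$\zeta^\dagger\zeta=\zeta'^\dagger\zeta'+\theta^\dagger\theta$. Apply
the induction hypothesis to the integral over $\zeta'$, coefficient by
coefficient in $\theta$. Its exponent is $M'=M-\alpha$, and after the
shift (\ref{shift}) we have
\[
I={\cal N}(N-g,0)\int DA\,F(A)\int D\theta\,
\det(A-\theta^\dagger\theta)^{-M'}\,.
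\]
Moving one odd factor around the trace gives
$\Tr(A^{-1}\theta^\dagger\theta)^k=-g\,t^k$ for $k\geqslant1$, with $t$
as in (\ref{gauss}). From $\log\det=\Tr\log$ and (\ref{exponent}) it
follows that
\[
\det(A-\theta^\dagger\theta)^{-M'}=(\det A)^{-M'}(1-t)^m\,,\qquad
m=gM'=\alpha(N+p)-1\,.
\]
The Berezin integral sees only the power $t^r$ with $r=\alpha p$.
Comparing its coefficients in $(1-t)^m$ and in ${\rm e}^{-t}$ we get
\begin{equation}
\label{binomial}
\begin{split}
\int D\theta\,(1-t)^m&=m(m-1)\cdots(m-r+1)\int D\theta\,{\rm e}^{-t}\\
&=\kappa\,\frac{\Gamma(\alpha(N+p))}{\Gamma(\alpha N)}\,
(\det A)^{-\alpha}\,.
\end{split}
\end{equation}
The determinant raises $M'$ to $M$, and the number in front of it is
${\cal N}(N,0)/{\cal N}(N-g,0)$. So (\ref{formula}) holds.

\medskip\noindent
\emph{At least one commuting column: $q>0$.} Let $\phi$ be the last
column of $\Phi$ and $b=\phi^\dagger\phi$. Left multiplication by an
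element of the symmetry group preserves $\Psi^\dagger\Psi$ and the
measures (for $O_N$ because $p$ is even), and the group is transitive on
the sphere of given $b$. The integral over all other columns therefore
depends on $\phi$ only through $b$. We may replace $D\phi$ by its radial
part $\omega(\alpha N)\,b^{\alpha N-1}db$ and put
\[
\Psi=\begin{pmatrix}\Psi'&0\\ w/\sqrt b&\sqrt b\end{pmatrix},\qquad
\Psi^\dagger\Psi=\begin{pmatrix}
\Psi'^\dagger\Psi'+w^\dagger w/b&w^\dagger\\ w&b\end{pmatrix}.
\]
The row $w$ has $2\alpha p$ Grassmann components and $2\alpha(q-g)$ real
ones, so its rescaling by $\sqrt b$ contributes
$b^{\alpha p-\alpha(q-g)}$. By (\ref{exponent}) the total power of $b$
is $b^{gM}$.

Now $\Psi'$ belongs to the parameters $(N-g,q-g)$, which have the same
exponent $M$. With $y$ the commuting part of $w$, and for $b>0$,
\begin{equation}
\label{positive}
B=\begin{pmatrix}B'&y^\dagger\\ y&b\end{pmatrix}>0
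\quad\Longleftrightarrow\quad B'-y^\dagger y/b>0\,.
\end{equation}
Hence for fixed $w$ and $b$ the integrand, as a function of
$\Psi'^\dagger\Psi'$, again satisfies the support condition. The
induction hypothesis gives
\[
I=\omega(\alpha N)\,{\cal N}(N-g,q-g)\int db\,Dw\,DQ'\,
(b^g\Sdet Q')^M\,
F\begin{pmatrix}Q'+w^\dagger w/b&w^\dagger\\ w&b\end{pmatrix}.
\]
The constant in front is ${\cal N}(N,q)$. Shift
$Q'\to Q'-w^\dagger w/b$. The argument of $F$ becomes
$Q=\bigl(\begin{smallmatrix}Q'&w^\dagger\\ w&b\end{smallmatrix}\bigr)$,
the measure $db\,Dw\,DQ'$ is $DQ$, and by (\ref{positive}) the domain is
$B>0$. Moreover
\[
b^g\Sdet(Q'-w^\dagger w/b)=\Sdet Q\,.
\]
Indeed, the numerators agree since
$\det B=b^g\det(B'-y^\dagger y/b)$. The denominators agree since
eliminating first $b$ and then the rest of $B$ leads to the same Schur
complement $A-\sigma^\dagger B^{-1}\sigma$ as eliminating $B$ at once.
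This gives (\ref{formula}) and ends the induction.

\medskip
To remove the support condition, write the two sides of (\ref{formula})
as $\int D\Phi\,f(\Phi)$ and $\int DB\,\rho(B)$. The result for
$h(B)F(Q)$, with $h$ continuous and of compact support in $B>0$, reads
\[
\int D\Phi\;h(\Phi^\dagger\Phi)\,f(\Phi)=\int DB\;h(B)\,\rho(B)\,.
\]
The supremum over $|h|\leqslant1$ gives
$\int|\rho|\leqslant\int|f|<\infty$. Since $N\geqslant q$, we have
$\Phi^\dagger\Phi>0$ for almost all $\Phi$. Letting $h$ increase to $1$,
dominated convergence completes the proof for all three groups.

\medskip
For comparison with \cite{Sommers} I add the value of $v$, a classical
volume (compare \cite{Hua}). In the metric $\Tr dU\,d\bar U^T$ the
compact groups have the well-known volumes
\begin{gather*}
\vol U_p=2^{p(p+1)/2}\prod_{j=1}^p\omega(j)\,,\qquad
\vol O_p=2^{p(p+3)/4}\prod_{j=1}^p\omega(j/2)\,,\\
\vol USp_p=2^{p(2p+1)/4}\prod_{j=1}^{p/2}\omega(2j)\,.
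\end{gather*}
For unitary symmetry $v=\vol U_p$. For orthogonal and symplectic
symmetry the maps $U\mapsto U^TZU$ and $U\mapsto ZU^TU$ from $U_p$ onto
$\cal U$ have as fibres the cosets of $K=USp_p$ and $K=O_p$
respectively, and they double all lengths normal to the fibres. The
Riemannian measure on $\cal U$ is $2^{p(p-1)/4}|DA|$, since each
off-diagonal coordinate enters the metric twice. Thus
$v=2^{\dim V-p(p-1)/4}\vol U_p/\vol K$. By the duplication formula
$\omega(\frac j2)\,\omega(\frac{j+1}2)=2^{j-1}\omega(j)$ the values for
$O_N$, $U_N$ and $USp_N$ are
\begin{equation}
\label{volume}
v=2^{p/2}\prod_{j=1}^p\omega\bigl(\tfrac j2\bigr)\,,\qquad
2^{p(p+1)/2}\prod_{j=1}^p\omega(j)\,,\qquad
2^p\prod_{j=1}^p\omega\bigl(\tfrac{j+1}2\bigr)\,.
\end{equation}
Write ${\cal N}=C(N,q)\,D(N-q,p)$, where $C$ is the last product in
(\ref{constant}). In the orthogonal case we obtain
\[
C(N,q)=\prod_{n=N-q+1}^{N}\frac{\pi^{n/2}}{\Gamma(n/2)}\,,\qquad
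\frac1{D(n,p)}=\Bigl(\frac{2\pi}{2^n}\Bigr)^{p/2}
\prod_{j=0}^{p-1}\frac{\pi^{j/2}}{\Gamma((n+1+j)/2)}\,.
\]
These are the two constants of \cite{Sommers}, up to conventions for the
flat measures: a factor $2^{q/2}$ in $DB$, the phase ${\rm i}^{p/2}$ of
$DA$, and a sign $(-1)^{p/2}$ for each row in the Berezin measure.

\end{document}
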